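# A Shallow Leaky ReLU Network of Width $k$ Has $2^{\Omega(k^2)}$ Inequivalent Branches of Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the teacher–student loss of a shallow leaky ReLU network with Gaussian inputs, identity teacher and width $k$. At leak parameter $\alpha=0$ the network is linear, and its critical set is connected and consists of global minima. We ask how many pieces this set breaks into when $\alpha$ leaves zero. For every $\alpha\notin\{0,2\}$, including ReLU, and all large $k$, we prove that the critical set has at least $2^{ck^2}$ connected components, no two of which are related by symmetry. Thus a population loss with no random ingredient has a number of critical components that is exponential in its number of parameters. At least $2^{ck^2}$ inequivalent branches bifurcate from the global minima of the linear network, although none bifurcates from the teacher itself. The components we construct consist of saddles, and they persist under arbitrary over-parameterization.

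**Mathematics Subject Classification:** 68T07, 37G40, 58E05, 90C26.

**Key Words and Phrases:** Optimization Landscape; Leaky ReLU; Bifurcation; Landscape Complexity; Symmetry.

## 1. Introduction

The shallow network with an orthonormal teacher is a standard model of a nonconvex training problem, and most of what is known about its critical points comes from symmetry. Safran and Shamir [16] certified spurious minima. Arjevani and Field [1, 2] constructed families of critical points with large isotropy groups, and used the leak parameter to connect them to the linear network. Huang, Loureiro and Sarao Mannelli [11] describe minima through a block ansatz, and the case of two neurons is classified in [12]. Critical points obtained by duplicating neurons are studied in [10], and their symmetric copies are counted in [18].

Exponential counts of critical points are known for empirical risks, where they come from adversarial [3] or random [15] samples. The population loss considered here has neither feature.

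Put $\sigma_\alpha(t)=\max\{(1-\alpha)t,t\}$. For $u=(u_1,\dots,u_n)$ in $\Omega_n:=(\mathbb R^k\setminus\{0\})^n$, define
$$
f_u(x)=\sum_{i=1}^n\sigma_\alpha(u_i\cdot x),\qquad 
\mathcal F_\alpha(u)=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,I_k)}\big(f_u(x)-f_{v^o}(x)\big)^2 ,
$$
where $v^o=(e_1,\dots,e_k)$ is the teacher. The loss is invariant under $G=S_n\times S_k$, which permutes neurons and input coordinates. Let $\mathcal C_\alpha^n\subset\Omega_n$ be its critical set.

Liu [13] takes $n=k$, treats $\alpha$ as a bifurcation parameter, and uses the equivariant gradient degree to look for branches of critical points at $v^o$. As explained in Section 2.1, the only degenerate value is $\alpha=0$. There $v^o$ is one point of the connected set of global minima $\mathcal C^k_0=\{u:\sum_iu_i=\mathbf 1\}$. This suggests a question about the whole set.

> *How many inequivalent branches leave the global minima at $\alpha=0$, and how many pieces does the critical set have afterwards?*

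Our main result is Theorem 8. For an absolute constant $c>0$ and all large $k$, it gives the following.

- For $\alpha\notin\{0,2\}$, the set $\mathcal C_\alpha^k$ has at least $2^{ck^2}$ connected components modulo $G$. The same holds for every student width $n\ge k$. For comparison, $|S_k\times S_k|=2^{O(k\log k)}$.
- At least $2^{ck^2}$ inequivalent branches bifurcate from $\mathcal C_0^k$.
- These networks have almost no input symmetry. A permutation of the inputs that preserves one of them fixes at least 99% of the coordinates.

We know of no earlier bound for this loss that is exponential in the number $k^2$ of parameters.

The neurons of our critical points lie on $m=\lfloor\varepsilon k\rfloor$ rays. The rotation-invariant part of the loss holds these rays close to a regular simplex. The remaining part acts on each of the $mk$ coordinates as a double well, so one hopes for one critical point per sign matrix. Continuation arguments for weakly coupled double wells [14] need a small perturbation at every site. Here the perturbation is small only on average.

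We therefore tilt each double well toward a prescribed sign, changing its derivative only near the top of the barrier. We solve a variational problem for the tilted loss, and use the second-order condition to show that no coordinate of the solution lies on a barrier. The solution is then critical for the original loss, and most of its signs are the prescribed ones.

Three ingredients are borrowed. The tangent-line bound in Section 2.3 is the simplest linear programming bound for energy [5]. Adding a squared gradient to turn a saddle into a minimum is the exact penalty idea of [7]. Excluding zero entries by a plane rotation appears in [4] for the $\ell^1$ norm on the orthogonal group.

Section 2 decomposes the loss, and Section 3 estimates its Hessian. Section 4 constructs the critical sets and proves the main theorem. Section 5 gives an explicit example, and Section 6 lists open questions. The two longer estimates are proved in the appendices.

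## 2. Mathematical Framework

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $\hat w=w/|w|$, and $J=\mathbf 1\mathbf 1^T$.

### 2.1. The Loss and Its Potential

Let
$$\kappa(t)=\sqrt{1-t^2}+t\arcsin t,\qquad K(w,v)=|w||v|\,\kappa(\hat w\cdot\hat v).$$
We have $\sigma_\alpha(t)=(1-\frac\alpha2)t+\frac{|\alpha|}2|t|$ and $\mathbb E|w\cdot x||v\cdot x|=\frac2\pi K(w,v)$ (see [6]). Odd and even functions are orthogonal, so for $\alpha\ne0$
$$
\frac{2\pi}{\alpha^2}\mathcal F_\alpha(u)=\frac s2\Big|\sum_iu_i-\mathbf 1\Big|^2+\mathcal E(u),\qquad s=\frac\pi2\Big(\frac2\alpha-1\Big)^2, \tag{1}
$$
where
$$\mathcal E(u)=\tfrac12\sum_{i,j}K(u_i,u_j)-\sum_{i,j}K(u_i,e_j)+\text{const}$$
does not depend on $\alpha$. Note that $s\ge\pi/2$ when $\alpha\le1$.

Define the potential
$$
\Pi_u(w)=\frac{2\pi}{\alpha^2}\,\mathbb E\big[(f_u-f_{v^o})\,\sigma_\alpha(w\cdot x)\big]
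=s\Big(\sum_iu_i-\mathbf 1\Big)\cdot w+\sum_iK(w,u_i)-\sum_jK(w,e_j).
$$
Then $u$ is critical exactly when $\nabla\Pi_u(u_i)=0$ for all $i$. With $t=\hat w\cdot\hat v$ and $P_w=I-\hat w\hat w^T$,
$$
\nabla_wK=|v|\big(\sqrt{1-t^2}\,\hat w+\arcsin (t)\,\hat v\big),\qquad
\nabla^2_wK=\frac{|v|}{|w|}\Big(\sqrt{1-t^2}\,P_w+\frac{P_w\hat v\hat v^TP_w}{\sqrt{1-t^2}}\Big). \tag{2}
$$
The last expression extends continuously by zero to $t=\pm1$. Hence $\Pi_u$ is $C^2$ away from the origin, and its Hessian is continuous in $(u,w)$.

**Proposition 1.** *There is a ball about $v^o$ in which, for every $\alpha\ne0$, the only critical point of $\mathcal F_\alpha$ is $v^o$.*

*Proof.* The function $\mathcal E$ is $C^2$ near $v^o$, and
$$
\nabla^2\mathcal E(v^o)[V,V]=\tfrac\pi2|V|^2+\sum_{i\ne j}(V_{ij}V_{ji}+V_{ii}V_{jj})\ge(\tfrac\pi2-1)|V|^2 .
$$
So $\mathcal E$ is strictly convex on a ball about $v^o$. The other term of (1) is convex. ∎

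For ReLU this local convexity is in [17]. Proposition 1 differs from [13], which reports two nonzero critical numbers. The gradient formula used there agrees with the gradient of $\mathcal F_\alpha$, up to a positive factor, only after its parameter is replaced by $\alpha^2/(\alpha^2-2\alpha+2)$. This quantity lies in $[0,2]$, while both reported numbers exceed $2$.

### 2.2. Splitting Neurons

Let $n\ge m$, and fix a partition of $\{1,\dots,n\}$ into nonempty sets $I_1,\dots,I_m$. A *splitting* of $W=(w_1,\dots,w_m)\in\Omega_m$ is a point $u\in\Omega_n$ such that the $u_i$ with $i\in I_a$ are positive multiples of $w_a$ and sum to $w_a$. Then $f_u=f_W$ and $\Pi_u=\Pi_W$. Thus $u$ is critical exactly when $W$ is, as in [10].

**Lemma 2.** *Let $\alpha\neq0$, and let $Z$ be a compact, relatively open subset of $\mathcal C^m_\alpha$. Suppose that for all $W\in Z$ and all $a$, the restriction of $\Pi_W$ to the unit sphere has negative definite Hessian at $\hat w_a$. Then the set $\widetilde Z$ of splittings of points of $Z$ is open and closed in $\mathcal C_\alpha^n$. If $n>m$, it consists of saddles.*

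*Proof.* The set $\widetilde Z$ is closed in $\Omega_n$ because $Z$ is compact.

Let $u^0$ be a splitting of $W^0\in Z$. For $u$ near $u^0$, the function $\Pi_u$ is strictly geodesically concave on a fixed cap about each $\hat w^0_a$, so it has at most one critical point in that cap. If $u$ is critical, the directions $\hat u_i$ with $i\in I_a$ therefore coincide. Hence $u$ is a splitting of a critical point near $W^0$, and that point belongs to $Z$.

Now let $u\in\widetilde Z$ and $n>m$. Choose distinct $i,i'$ in some $I_a$ and a unit vector $z\perp w_a$. Obtain $u'$ from $u$ by adding $tz$ to $u_i$ and subtracting it from $u_{i'}$. Then
$$
\mathcal F_\alpha(u')-\mathcal F_\alpha(u)=\frac{\alpha^2}{2\pi}\sum_l\big(\Pi_u(u'_l)-\Pi_u(u_l)\big)+\tfrac12\mathbb E(f_{u'}-f_u)^2 .
$$
The sum is negative and of order $t^2$. The last term is $o(t^2)$, since the two first-order variations cancel. So $u$ is not a local minimum. It is not a local maximum because $t\mapsto\mathcal F_\alpha(tu)$ is strictly convex for $t>0$. ∎

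### 2.3. A Sum of Squares

Fix $s_0>0$ and assume $s\ge s_0$. Let $m=\lfloor\varepsilon k\rfloor$. We first take $\varepsilon$ small, and then take $k$ large in terms of $\varepsilon$ and $s_0$. The constants $C,c$ and those implied by $O(\cdot)$ are absolute. The notation $o(1)$ refers to $k\to\infty$ and is uniform in everything except $\varepsilon$ and $s_0$.

For $t_0\in[-\frac1{m-1},0]$, put
$$
\kappa_0=\sqrt{1-t_0^2},\qquad \kappa_1=\arcsin t_0,\qquad \beta=\tfrac\pi2-\kappa_0-\kappa_1,\qquad s'=s+\kappa_1,
$$
$$
\delta=\frac{m\kappa_0+\beta}{k+1/2},\qquad p_0=\frac{\delta s}{s'}\mathbf 1\in\mathbb R^k,\qquad \Gamma_0=(1-t_0)I_m+t_0J .
$$
Then $\beta\ge\frac\pi2-1$, $\delta=\varepsilon+o(1)$ and $|p_0|^2/m=\varepsilon+o(1)$. As $t_0$ runs over its interval, $\mathbf 1^T\Gamma_0\mathbf 1/m$ runs from $0$ to $1$. We let $t_0$ be the least solution of
$$\mathbf 1^T\Gamma_0\mathbf 1=|p_0|^2.$$
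The eigenvalues of $\Gamma_0$ are then $\delta+o(1)$ on $\mathbf 1$ and $1+o(1)$ on $\mathbf 1^\perp$.

Write a student with $m$ neurons as $W=Y/\delta$, where the $m\times k$ matrix $Y$ has rows $Y_a$. Set
$$
r_a=|Y_a|,\quad t_{ab}=\hat Y_a\cdot\hat Y_b\ \ (a\neq b),\quad \Gamma=YY^T,\quad p=Y^T\mathbf 1,\quad X_{aj}=\sqrt k\,Y_{aj}/r_a .
$$
We expand $\kappa$ in two ways:
$$
\kappa(t)=\kappa_0+\kappa_1t+D(t)=1+\tfrac12t^2+\varphi(t).
$$
Here $D(t_0)=D'(t_0)=0$ and $D''\ge1$. The function $\varphi(t)=t^4/24+\cdots$ is even and has nonnegative Taylor coefficients.

Use the first expansion between students and the second between students and teachers. Completing squares in (1) gives
$$
\frac{2\pi\delta^2}{\alpha^2}\mathcal F_\alpha(Y/\delta)=\text{const}+\Phi(Y),\qquad \Phi=A-\delta B,
$$
where
$$
A=\frac{s'}2|p-p_0|^2+g(\Gamma),\qquad B=\sum_{a,j}r_a\,\varphi(X_{aj}/\sqrt k),
$$
$$
g=\frac{\kappa_0}2\Big(\sum_a(r_a-1)\Big)^2+\frac\beta2\sum_a(r_a-1)^2+\frac12\sum_{a\ne b}r_ar_bD(t_{ab}).
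$$
Thus $A\ge0$, with equality exactly on the regular simplices given by $\Gamma=\Gamma_0$ and $p=p_0$.

## 3. Hessian and Its Spectrum Near the Simplices

### 3.1. The Rotation-Invariant Part

Let $P=I_m-J/m$. On $m\times k$ matrices we use the following Euclidean norm and its dual:
$$
|V|_*^2=|V|^2+s'|V^T\mathbf 1|^2,\qquad |V|_\circ^2=|PV|^2+\frac{|(I-P)V|^2}{1+s'm}.
$$
Eigenvalues of quadratic forms in $V$ are taken relative to $|\cdot|_*$. The symbol $\nabla$ keeps its usual meaning.

Let $g'$ be the symmetric gradient of $g$, and put $\dot\Gamma=YV^T+VY^T$. Then
$$
\nabla A=s'\mathbf 1(p-p_0)^T+2g'Y,\qquad \nabla^2A[V,V]=\mathcal Q[V]+2V\cdot g'V, \tag{3}
$$
where $\mathcal Q[V]=s'|V^T\mathbf 1|^2+g''[\dot\Gamma,\dot\Gamma]$.

**Lemma 3.** *There is an absolute constant $c_1>0$ such that the following hold whenever $A(Y)\le\delta^{9/4}$.*

*(a) $|\Gamma-\Gamma_0|+\|g'\|\le C\sqrt A$. In particular, $r_a=1+O(\delta)$ and $\frac\delta2I\preceq\Gamma\preceq(1+C\delta)I$.*

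*(b) The form $\mathcal Q$ has kernel $\mathcal T=\{V:V^T\mathbf 1=0,\ \dot\Gamma=0\}$, and its other eigenvalues are at least $c_1\delta$.*

*(c) $|\nabla A|_\circ^2\ge c_1\delta A$.*

The proof is in Appendix A.

### 3.2. The Tilted Loss

Fix a nonincreasing, piecewise polynomial $C^2$ function $\chi$ with $|\chi'|,|\chi''|\le0.01$. We require it to equal a positive constant on $(-\infty,-\frac14]$ and to vanish on $[\frac14,\infty)$. For $S\in\{\pm1\}^{m\times k}$, put
$$
\phi_{aj}(t)=6k^2\varphi(t/\sqrt k)+\chi(S_{aj}t),\qquad
B_S=\frac1{6k^2}\sum_{a,j}r_a\phi_{aj}(X_{aj}),\qquad \Phi_S=A-\delta B_S .
$$
The difference $\Phi_S-\Phi$ need not be constant where all $|X_{aj}|>\frac14$, because of the factors $r_a$. We remove that dependence by using instead
$$
\boxed{\;B_S=B+\frac1{6k^2}\sum_{a,j}\chi(S_{aj}X_{aj}),\qquad \Phi_S=A-\delta B_S .\;}
$$
From now on $B_S$ and $\Phi_S$ have this meaning, and we correspondingly set
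$$
\phi_{aj}(t)=6k^2\varphi(t/\sqrt k)+r_a^{-1}\chi(S_{aj}t),
$$
with primes denoting derivatives in $t$. Now $\Phi_S-\Phi$ is locally constant wherever all $|X_{aj}|>\frac14$.

Write $\operatorname{av}$ for the average over the $mk$ entries. We work on the compact set
$$
\mathcal U=\{Y:\ A\le\delta^{9/4},\ \operatorname{av}X^4\le2\}.
$$
Put $\mu_a=\frac1k\sum_jX_{aj}^4$ and $\mu=\max_a\mu_a$. Since $\sum_jX_{aj}^2=k$, on $\mathcal U$ we have
$$
1\le\mu_a\le\mu\le2m,\qquad X_{aj}^2\le\sqrt{k\mu}\le Ck\sqrt\delta .
$$
In particular, $\Phi$ is real analytic near $\mathcal U$.

Let $F_{aj}=\phi'_{aj}(X_{aj})$ and $F'_{aj}=\phi''_{aj}(X_{aj})$. The Taylor series of $\varphi$ gives
$$
|F_{aj}-X_{aj}^3|\le C\sqrt\delta\,|X_{aj}|^3+2|\chi'(S_{aj}X_{aj})|,\qquad
|F'_{aj}|\le(1+C\sqrt\delta)(3X_{aj}^2+0.01). \tag{4}
$$
Consequently
$$
|F|^2\le Cmk\sqrt{k\mu},\qquad |F_a|^2\le C(k\mu)^{3/2}. \tag{5}
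$$

Set $\nu_a=\frac1k\sum_j\big(6k^2\varphi(X_{aj}/\sqrt k)-X_{aj}F_{aj}\big)$, so that $\nu_a=O(\mu_a)$. Differentiation gives
$$
\nabla B_S=\frac1{6k}\Big(\frac F{\sqrt k}+\operatorname{diag}(\nu_a/r_a)\,Y\Big). \tag{6}
$$
The Hessian of $B_S$ is block diagonal, with blocks
$$
\frac1{6k}\Big(\frac1{r_a}P_{Y_a}\big(\operatorname{diag}(F'_a)+\nu_aI\big)P_{Y_a}+R_a\Big),\qquad
R_a=-\frac{\hat Y_ab_a^T+b_a\hat Y_a^T}{r_a^2}, \tag{7}
$$
where $b_a=k^{-1/2}P_{Y_a}\big(S_{aj}\chi'(S_{aj}X_{aj})\big)_j$. We have $\|R_a\|\le C$, and the form $R_a$ vanishes on $Y_a^\perp$. It follows that
$$
|\nabla B_S|^2\le C\delta\sqrt{\mu/k}\le C\delta^{3/2},\qquad \|\nabla^2B_S\|\le C\sqrt\delta . \tag{8}
$$

**Lemma 4.** *The number $\tau=c_1\delta/8$ is not an eigenvalue of $\nabla^2\Phi_S$ at any point of $\mathcal U$.*

*Proof.* By (3), (8) and Lemma 3(a), this Hessian differs from $\mathcal Q$ by a form bounded by $C\delta^{9/8}|V|_*^2$. Apply Lemma 3(b). ∎

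## 4. Critical Sets and Bifurcation Result

### 4.1. Critical Sets with Prescribed Signs

**Lemma 5.** *There are at least $2^{m(k-1)}$ sign matrices $S$ for which some $Y^0$ satisfies $A(Y^0)=0$ and*
$$
\operatorname{av}\big(|X^0-S|^2+|X^0-S|^6\big)\le C\delta .
$$

We call such $S$ *admissible*.

*Proof.* Choose the rows $S_a$ successively. Let $L$ be the orthogonal projection onto the span of $\mathbf 1,S_1,\dots,S_{a-1}$, and put $d_a=LS_a$. For a uniformly random $S_a$ we have $\mathbb Ed_{aj}^2=L_{jj}$ and $\mathbb Ed_{aj}^6\le15L_{jj}^3$. Since $\operatorname{tr}L\le m$, at least half of the choices satisfy
$$\sum_j(d_{aj}^2+d_{aj}^6)\le32m.$$
Make such a choice for every row.

The normalized vectors $S_a-d_a$ are the rows of a matrix $Q$ with $QQ^T=I$ and $Q\mathbf 1=0$. The matrix $\sqrt kQ$ satisfies the required estimate. Put
$$
Y^0=\tfrac1m\mathbf 1p_0^T+\sqrt{1-t_0}\,PQ .
$$
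Then $p=p_0$ and $\Gamma=\Gamma_0$. The mean row of $\sqrt kQ$ has squared norm $k/m$, and the entries of $\sqrt k\,p_0/m$ are $o(1)$. Hence $\operatorname{av}|X^0-\sqrt kQ|^6=o(1)$. ∎

For admissible $S$, let $Z_S$ be the set of global minimizers on $\mathcal U$ of
$$
\Psi_S=-\Phi_S+\frac1{2\tau}|\nabla\Phi_S|_\circ^2 .
$$

**Proposition 6.** *The set $Z_S$ is nonempty, compact and contained in the interior of $\mathcal U$. At every $Y\in Z_S$ we have $\nabla\Phi_S=0$ and*
$$
\operatorname{av}\big[(X^2-1)^2+\chi(SX)\big]\le C\sqrt\delta, \tag{9}
$$
*where products are entrywise. Moreover, $H=\nabla^2\Phi_S(Y)$ satisfies*
$$
V\cdot HV\le\tau^{-1}|HV|_\circ^2\qquad\text{for all }V. \tag{10}
$$

*Proof.* Note that $\operatorname{av}X^4=1+\operatorname{av}(X^2-1)^2$. Also $\varphi(t)\le t^4/24+Ct^6$ and $\chi(SX)\le C|X-S|^2$. So the point of Lemma 5 lies in $\mathcal U$, and (8) gives
$$
\Psi_S(Y^0)\le\frac{\delta m}{24k}+C\delta^{5/2}.
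$$
On all of $\mathcal U$, Lemma 3(c) and (8) give
$$
\frac1{2\tau}|\nabla\Phi_S|_\circ^2\ge\frac{|\nabla A|_\circ^2}{4\tau}-\frac{\delta^2|\nabla B_S|^2}{2\tau}\ge2A-C\delta^{5/2}.
$$
Since $\varphi(t)\ge t^4/24$, it follows that
$$
\Psi_S\ge A+(1-C\delta)\frac{\delta m}{24k}\Big(1+\operatorname{av}\big[(X^2-1)^2+4\chi(SX)\big]\Big)-C\delta^{5/2}.
$$
A minimizer therefore satisfies $A\le C\delta^{5/2}$ and (9). Both inequalities defining $\mathcal U$ are then strict.

Let $\mathsf g$ and $\mathsf H$ be the gradient and the Hessian operator of $\Phi_S$ for the norm $|\cdot|_*$. The first-order condition for $\Psi_S$ is $(\tau^{-1}\mathsf H-I)\mathsf g=0$. By Lemma 4, $\mathsf g=0$. The second-order condition for $\Psi_S$ is then (10). ∎

The next statement shows that these critical points do not feel the tilt.

**Proposition 7.** *Every $Y\in Z_S$ satisfies $|X_{aj}|>\frac12$ for all $a,j$. Moreover, $s'|p-p_0|\le C/\sqrt m$.*

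The proof is in Appendix B.

### 4.2. Components and Branches

**Theorem 8.** *For every $\theta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$ and $\alpha\notin\{0,2\}$. Let $k$ be sufficiently large, $m=\lfloor\varepsilon k\rfloor$, and $n\ge m$. The threshold for $k$ does not depend on $n$, and it is uniform over nonzero $\alpha\le1$.*

*i) The set $\mathcal C_\alpha^n$ has at least $2^{(1-\theta)mk}$ connected components such that points in different components compute different functions, even up to a permutation of the inputs. In particular, these components lie in different $G$-orbits.*

*ii) These components can be chosen so that, for each of their points $u$, every input permutation preserving $f_u$ fixes at least $(1-\theta)k$ coordinates. If $n>m$, all their points are saddles.*

*iii) For some $\alpha_0=\alpha_0(k,\varepsilon)>0$ there are at least $2^{(1-\theta)mk}$ continuous branches $[0,\alpha_0]\ni\alpha'\mapsto u(\alpha')\in\mathcal C^n_{\alpha'}$. They start at pairwise $G$-inequivalent global minima of $\mathcal F_0$. For each $\alpha'>0$ they lie in pairwise $G$-inequivalent components.*

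*Proof.* **The sets $Z_S$ give components.** Let $S$ be admissible and $Y\in Z_S$. By Proposition 7, $\Phi_S-\Phi$ is constant near $Y$. So $W=Y/\delta$ is a critical point of the original loss.

By the Łojasiewicz gradient inequality, a real analytic function is constant on its critical set near any given critical point. Every critical point of $\Phi$ close to $Y$ therefore has the same value of $\Psi_S$ as $Y$, and so belongs to $Z_S$. Thus $Z_S/\delta$ is compact and relatively open in $\mathcal C^m_\alpha$.

We check the remaining hypothesis of Lemma 2. By Proposition 7,
$$
|s(W^T\mathbf 1-\mathbf 1)|=\delta^{-1}|s'(p-p_0)-\kappa_1p|=o(1). \tag{11}
$$
Differentiate $\Pi_W$ twice along the great circle through $y=\hat w_a$ with unit tangent $z$. There are four contributions.

- The linear term contributes $o(1)$, by (11).
- Neuron $a$ contributes $-\frac\pi2r_a/\delta$.
- The other students contribute
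$$\delta^{-1}\sum_{b\ne a}r_b\big[\kappa''(t_{ab})(z\cdot\hat Y_b)^2-t_{ab}\kappa'(t_{ab})\big]\le\delta^{-1}(1+C\delta).$$
- The teachers contribute $\sum_j\big[y_j\varphi'(y_j)-\varphi''(y_j)z_j^2\big]\le C$.

The total is at most $(1-\frac\pi2)/\delta+C<0$.

By Lemma 2, the splittings of $Z_S/\delta$ form a union of connected components of $\mathcal C^n_\alpha$, and they are saddles if $n>m$. No entry of $W$ vanishes, so the matrix $\operatorname{sign}W$ is constant on each of these components.

**Counting.** By (9) and Proposition 7, $\operatorname{sign}W$ differs from $S$ in at most $C\sqrt\delta\,mk$ entries. A Hamming ball of that radius has at most $2^{h(C\sqrt\delta)mk}$ points, where $h$ is the binary entropy. By Lemma 5, for small $\varepsilon$ we obtain at least
$$
2^{m(k-1)-h(C\sqrt\delta)mk}\ge2^{(1-\theta/4)mk} \tag{12}
$$
different matrices $\operatorname{sign}W$.

The function $f_W$ fails to be differentiable exactly on the $m$ distinct hyperplanes $w_a^\perp$. So $f_W$, taken up to input permutations, determines $\operatorname{sign}W$ up to signed row permutations and column permutations. These operations form a group of order $2^mm!\,k!=2^{o(mk)}$.

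Suppose an element of this group moves more than $\theta k$ columns. Its column permutation has at most $(1-\theta/2)k$ cycles. A matrix that it fixes is determined by one column from each cycle, so it fixes at most $2^{(1-\theta/2)mk}$ sign matrices.

Discard from (12) all matrices fixed by such elements, and keep one matrix from each remaining orbit. At least $2^{(1-\theta)mk}$ matrices remain. This proves i) and ii).

**Branches.** Fix $k$ and an admissible $S$. The sets $Z_S/\delta$, for $\alpha'\in(0,1]$, are nonempty and uniformly bounded. They form a family definable in the o-minimal structure $\mathbb R_{\rm an}$.

We use two standard facts [8, 9]. A definable family of nonempty sets has a definable selection. A bounded definable function on $(0,1]$ is continuous on some interval $(0,\alpha_0]$ and has a limit at $0$.

This gives a continuous curve $W(\alpha')$ on $[0,\alpha_0]$. The bounds $|w_a|\ge1$ and $|X_{aj}|\ge\frac12$ pass to the limit, so the sign matrix is constant on the closed interval. Since $s\to\infty$ as $\alpha'\to0$, (11) gives $W(0)^T\mathbf 1=\mathbf 1$. Hence $W(0)$ is a global minimum of $\mathcal F_0$.

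Split each neuron into equal parts, take a common $\alpha_0$ for the finitely many $S$, and repeat the count above. This proves iii). ∎

The statements in the introduction follow by taking $\theta=1/100$ and a fixed small $\varepsilon$.

## 5. Numerical Example

When the sign vectors are exactly orthogonal, a related family of branches can be written in closed form. Let $z_1,\dots,z_\ell\in\{0,\pm1\}^k$ be nonzero and pairwise orthogonal. Define numbers $\rho_a$ by
$$
\tfrac\pi2\rho_a+\sum_{b\ne a}\rho_b=\sum_j\kappa(\hat z_{aj}).
$$
Suppose that $\mathbf 1=\sum_ah_a\hat z_a$ with $|h_a|<\rho_a$. Then the $2\ell$ neurons $\frac12(h_a\pm\rho_a)\hat z_a$ form a critical point for every $\alpha$.

To see this, note that the neurons sum to $\mathbf 1$, so the linear term of the potential vanishes. By (2), the student gradient and the teacher gradient at $\hat z_a$ are both multiples of $\hat z_a$. Their coefficients are the two sides of the displayed equation.

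For $k=6$, take $z_1=\mathbf 1$ and $z_2=(1,1,1,-1,-1,-1)$. Then $\rho_1=\rho_2\approx2.5312>\sqrt6$. Splitting two of the four neurons gives
$$
u_1\approx1.0167\,z_1,\qquad u_2\approx-0.0167\,z_1,\qquad u_3=u_4=-u_5=-u_6\approx0.2583\,z_2 ,
$$
with $\mathcal F_\alpha(u)\approx0.516\,\alpha^2$. This straight branch meets the global minima at $\alpha=0$, far from the teacher.

## 6. Future Work

We have not optimized the constants, and the argument does not cover $\alpha=2$. We also have no matching upper bound, so it remains open whether the number of components is $2^{O(k^2)}$.

For $n=m$ our critical points have pairwise nonparallel neurons. For $n=k$ their neurons are grouped on $m$ rays. It would be interesting to know whether $2^{ck^2}$ components with $k$ pairwise nonparallel neurons exist, and how the count depends on the value of the loss.

## Appendix A. Proof of Lemma 3

**Part (a).** Put
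$$
\omega^2=\Big(\sum_a(r_a-1)\Big)^2+\sum_a(r_a-1)^2+\sum_{a\ne b}(t_{ab}-t_0)^2 .
$$
If $g$ is small, then $\omega^2\le Cg$. Use $|t_0|\le2/m$ and the identity
$$\Gamma_{ab}-t_0=r_ar_b(t_{ab}-t_0)+t_0(r_ar_b-1).$$
They show that $\omega$ and $|\Gamma-\Gamma_0|+|\operatorname{tr}(\Gamma-\Gamma_0)|$ are comparable whenever either is small.

For small $\omega$ we have
$$
\sum_bt_{ab}^2\le C,\qquad \sum_{a\ne b}\big(D(t_{ab})+D'(t_{ab})^2\big)\le C\omega^2,\qquad |\partial_{r_a}g|\le C\omega, \tag{13}
$$
where the partial derivative is taken in the coordinates $(r,t)$. The entries of $g'$ are
$$
g'_{ab}=\tfrac12D'(t_{ab}),\qquad g'_{aa}=\frac1{2r_a}\Big(\partial_{r_a}g-\sum_br_bt_{ab}D'(t_{ab})\Big).
$$
Hence $\|g'\|\le C\omega$, which proves (a).

**Convexity of $g$.** Along a straight line in $\Gamma$ we have $\ddot r_a=-\dot r_a^2/r_a$ and
$$
|\ddot t_{ab}|\le C(|\dot r_a|+|\dot r_b|)|\dot t_{ab}|+C|t_{ab}|(\dot r_a^2+\dot r_b^2).
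$$
The second derivative of $g$ along the line is
$$
\kappa_0\Big(\sum\dot r_a\Big)^2+\beta|\dot r|^2+\tfrac12\sum r_ar_bD''\dot t_{ab}^2
$$
plus the remainder
$$
\sum\dot r_a\dot r_bD+2\sum\dot r_ar_bD'\dot t_{ab}+\sum\partial_{r_a}g\,\ddot r_a+\tfrac12\sum r_ar_bD'\ddot t_{ab}.
$$
By (13) and Cauchy–Schwarz, the remainder is $O(\omega)(|\dot r|^2+|\dot t|^2)$. Also $|\dot\Gamma|^2\le C(|\dot r|^2+|\dot t|^2)$. Therefore
$$
g''[\dot\Gamma,\dot\Gamma]\ge c|\dot\Gamma|^2 \tag{14}
$$
on the whole segment from $\Gamma_0$ to $\Gamma$.

**Part (b).** The pair $(q,\gamma)=(V^T\mathbf 1,\dot\Gamma)$ always satisfies $\mathbf 1^T\gamma\mathbf 1=2p\cdot q$. Conversely, take a vector $q$ and a symmetric matrix $\gamma$ satisfying this relation, and set
$$
V_0=\tfrac1m\mathbf 1q^T,\qquad \gamma_1=\gamma-YV_0^T-V_0Y^T,\qquad V=V_0+\big(P\gamma_1-\tfrac12P\gamma_1P\big)\Gamma^{-1}Y .
$$
Since $\mathbf 1^T\gamma_1\mathbf 1=0$, this $V$ has $V^T\mathbf 1=q$ and $\dot\Gamma=\gamma$. Since $\|\Gamma^{-1}\|\le2/\delta$,
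$$
|V|_*^2\le\frac C\delta\big(s'|q|^2+|\gamma|^2\big). \tag{15}
$$
Together, (14) and (15) give $\mathcal Q[V]\ge c\delta\operatorname{dist}_*(V,\mathcal T)^2$ for every $V$. This is (b).

**Part (c).** Apply the same construction to $q=p-p_0$ and $\gamma=\Gamma-\Gamma_0+|q|^2J/m^2$. By (15), $|V|_*^2\le CA/\delta$. By convexity of $g$ on the segment,
$$
\nabla A\cdot V\ge s'|q|^2+g(\Gamma)-|q|^2/m\ge A .
$$
This proves (c). ∎

## Appendix B. Proof of Proposition 7

Fix $Y\in Z_S$. Superscripts denote columns.

**Step 1: the optimality conditions.** We have $\nabla A=\delta\nabla B_S$. Taking operator norms in (3) gives $s'\sqrt m\,|p-p_0|\le C$, which is the second assertion. In particular, $|\hat p_j|\le2/\sqrt k$ for all $j$.

Define the symmetric matrices
$$
\Lambda_0=\frac{12k}\delta g'-\operatorname{diag}(\nu_a/r_a),\qquad \Lambda=P\Lambda_0P .
$$
By (3) and (6),
$$
PF=\sqrt k\,P\Lambda_0Y. \tag{16}
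$$
With (5) and $\|\Gamma^{-1}\|\le2/\delta$, this gives
$$
\|P\Lambda_0\|^2\le Ck^{3/2}\mu^{1/2}\le Ck^2\sqrt\delta . \tag{17}
$$

Let $V\in\mathcal T$. Then $V=PV$ and $V_a\perp Y_a$. By (3) and (7),
$$
\frac{6k}\delta(HV)_a=(\Lambda_0V)_a-r_a^{-1}P_{Y_a}\operatorname{diag}(F'_a)V_a-R_aV_a,
$$
and $V_a\cdot R_aV_a=0$. Substituting in (10), we obtain
$$
V\cdot\Lambda V\le\sum_{a,j}\frac{F'_{aj}}{r_a}V_{aj}^2+\frac Ck\Big(|\Lambda V|^2+\frac{\|P\Lambda_0\|^2}{s'm}|V|^2+\sum_{a,j}F'^{\,2}_{aj}V_{aj}^2+|V|^2\Big).
$$
Now use (4), (17) and $|F'_{aj}|\le Ck\sqrt\delta$. For every $V\in\mathcal T$,
$$
V\cdot\Lambda V\le\sum_{a,j}(3.1X_{aj}^2+0.02)V_{aj}^2+\frac Ck|\Lambda V|^2+o(1)\,\mu|V|^2. \tag{18}
$$

**Step 2: the top eigenvalue.** Let $\lambda\ge0$ be the largest eigenvalue of the matrix $\Lambda$. If $\lambda>0$, take a unit eigenvector $v$. Then $v\perp\mathbf 1$, so $vz^T\in\mathcal T$ for every $z\in\ker Y$.

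Average (18) over an orthonormal basis of $\ker Y$. Using $\sum_zz_j^2\le1$, $\sum_jX_{aj}^2=k$ and (17), we get
$$
\lambda\le\frac{3.12\,k}{k-m}+C\delta^{1/4}\lambda+o(1)\mu .
$$
Hence
$$
\lambda\le3.5+o(1)\mu. \tag{19}
$$

**Step 3: rows.** Put $\xi=\sqrt k\,Y(I-\hat p\hat p^T)$. Then $P\xi=\xi$, and (16) gives
$$
\Lambda\xi=PF(I-\hat p\hat p^T). \tag{20}
$$
Let $d=|\Gamma-\Gamma_0|$. By Lemma 3 and (8),
$$
d^2\le CA\le C\delta|\nabla B_S|^2\le C\delta^2\sqrt{\mu/k}.
$$
We have $Y\hat p=\Gamma\mathbf 1/|p|$, $|p|^2\ge\delta m/2$ and $|(\Gamma-\Gamma_0)\mathbf 1|\le d\sqrt m$. Therefore
$$
|\xi_{aj}-X_{aj}|\le C\sqrt\delta\,(1+|X_{aj}|). \tag{21}
$$
Applying the same facts to $\xi\xi^T=k\big(P\Gamma P-P\Gamma J\Gamma P/|p|^2\big)$ gives
$$
\xi\xi^T=k(P+E),\qquad E=PEP,\qquad \|E\|\le|t_0|+d+\frac{2d^2}\delta\le C\delta(\mu/k)^{1/4}. \tag{22}
$$
From (5), (20) and (22),
$$
|\Lambda e_a|\le Ck^{1/4}\mu^{3/4}. \tag{23}
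$$

Multiply (20) by $\xi^T$ and take a diagonal entry. With $\bar F_j=\frac1m\sum_bF_{bj}$, estimates (22) and (23) give
$$
\Lambda_{aa}=\frac1k\sum_j(F_{aj}-\bar F_j)\xi_{aj}+O(\delta\mu).
$$
The columns of $\xi$ sum to zero, so $\bar F_j$ is also the mean of the $j$th column of $F-\xi$. By (4) and (21), entrywise,
$$
|F-\xi|\le C(1+|X|)\,|X^2-1|+C\sqrt\delta\,(1+|X|^3).
$$
Hölder's inequality and (9) give $(\operatorname{av}|F-\xi|^{4/3})^{3/4}\le C\delta^{1/4}$. Another application of Hölder's inequality gives $\frac1k|\sum_j\bar F_j\xi_{aj}|\le C\delta^{1/4}\mu^{1/4}$. Using (4) and (21) once more,
$$
|\Lambda_{aa}-\mu_a|\le0.01+C\delta^{1/4}\mu .
$$
Apply this to a row with $\mu_a=\mu$, and use $\Lambda_{aa}\le\lambda$ together with (19). We conclude that
$$
\mu\le4,\qquad \Lambda\preceq4P,\qquad \Lambda_{aa}\ge0.9\ \text{ for all }a. \tag{24}
$$

**Step 4: columns.** By (24), $|(F\hat p)_b\,\hat p_j|\le\frac4k\sum_l|F_{bl}|\le C$. So (20) reads $\Lambda\xi^j=P(F^j+O(1))$, with an entrywise bounded error. By (4), (21) and (24),
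$$
\tfrac12\sum_bX_{bj}^4-Cm\le\xi^j\cdot\Lambda\xi^j\le4|\xi^j|^2\le\tfrac14\sum_bX_{bj}^4+Cm .
$$
Consequently, for every $j$,
$$
\sum_b\big(X_{bj}^4+\xi_{bj}^4\big)\le Cm,\qquad |\xi^j\cdot\Lambda\xi^j|\le Cm,\qquad |\Lambda\xi^j|^2\le Cm^{3/2}. \tag{25}
$$

**Step 5: a rotation that moves one entry.** Suppose that $|X_{aj}|\le\frac12$. Let $(\xi\xi^T)^+$ be the pseudoinverse, and put
$$
z=e_j-\hat p_j\hat p,\qquad y=\sqrt k\,\xi^T(\xi\xi^T)^+e_a .
$$
Both vectors are orthogonal to $p$. They satisfy $Yy=Pe_a$ and $Yz=\xi^j/\sqrt k$. By (22) and (24), $|y-\xi_a/\sqrt k|\le Ck^{-1/4}$. Hence
$$|y|\le C,\qquad \sum_ly_l^4\le C/k.$$

The infinitesimal rotation
$$
V=Y(yz^T-zy^T)=V_1-V_2,\qquad V_1=Pe_az^T,\qquad V_2=\xi^jy^T/\sqrt k,
$$
belongs to $\mathcal T$. We have $|V_1-e_ae_j^T|^2\le C/m$ and $|V_2|^2\le C\delta$. So $|V|=1+O(\sqrt\delta)$.

We first bound the right side of (18). Since $\max X^2\le2\sqrt k$, replacing $V_1$ by $e_ae_j^T$ changes the weighted norm in (18) by $o(1)$. By Cauchy–Schwarz and (25),
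$$
\sum_{b,l}X_{bl}^2(V_2)_{bl}^2\le\frac1k\Big(\sum_{b,l}X_{bl}^4\Big)^{1/2}\Big(\sum_b\xi_{bj}^4\sum_ly_l^4\Big)^{1/2}\le\frac{Cm}k\le C\delta .
$$
By (23) and (25), $|\Lambda V|^2=o(k)$. The right side of (18) is therefore at most
$$
3.1\cdot\tfrac14+0.02+C\sqrt\delta\le0.8+C\sqrt\delta .
$$

For the left side, put $N=4P-\Lambda\succeq0$. By (24) and (25),
$$V_1\cdot NV_1\le3.1,\qquad V_2\cdot NV_2\le C\delta.$$
The triangle inequality for the seminorm defined by $N$ gives
$$
V\cdot\Lambda V=4|V|^2-V\cdot NV\ge0.9-C\sqrt\delta .
$$
For small $\varepsilon$ this contradicts (18). Hence $|X_{aj}|>\frac12$ for all $a,j$. ∎
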